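# Non-nuclear covariances and the universality of Lipschitz functions in three variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz functions on the cube $[0,1]^n$ as a sample space for random fields. For $n\ge 3$, we prove that this space and $C^1([0,1]^n)$ contain all finite-dimensional normed spaces as uniformly complemented subspaces. Several consequences follow for $n\ge3$. A mean-square continuously differentiable Gaussian field can have a covariance that is not nuclear in the Lipschitz norm. The Lipschitz space fails the approximation property, and its isomorphism class does not depend on $n$. The dual of $C^1([0,1]^n)$ has no finite cotype, and the $1$-Wasserstein space over the cube contains every finite metric space with distortion arbitrarily close to $1$. The last two statements answer, in dimension three and higher, a question that Bourgain asked for the square. The case $n=2$ remains open.

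## 1 Introduction

The regularity of a random field is usually read off from its covariance kernel. Korolev, Latz and Schönlieb [14] developed this principle for non-separable dual Banach spaces $U$. They assume that $U$ has the approximation property and that the kernel lies in the projective tensor product of $U$ with itself. For Hölder spaces, they give a sufficient condition for the second assumption and point out that no concrete description of the tensor product seems to be known.

We ask what happens to these assumptions at the endpoint of the Hölder scale, where $U$ consists of Lipschitz functions. In three or more variables, the first assumption fails, and the second does not follow from mean-square differentiability of the field. Both facts come from a universality theorem that determines $U$ up to isomorphism.

**Background.** Let $\Omega=[0,1]^n$. A continuous covariance kernel on $\Omega$ can be written as
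$$c(x,y)=\langle\Psi(x),\Psi(y)\rangle_{\ell^2},$$
with a continuous map $\Psi:\Omega\to\ell^2$. The associated centred Gaussian field is mean-square continuously differentiable exactly when $\Psi$ is of class $C^1$.

**Definition 1.1.** Let $U$ be a Banach space of functions on $\Omega$. A kernel $c$ is *nuclear in $U$* if $c(x,y)=\sum_k f_k(x)g_k(y)$ for some $f_k,g_k\in U$ with $\sum_k\|f_k\|\|g_k\|<\infty$.

For Hölder and Lipschitz spaces, this means that the covariance operator from the predual of $U$ to $U$ is nuclear. For exponents $\alpha<1$, the Hölder space is isomorphic to $\ell^\infty$, and the little Hölder space to $c_0$; see [4] and [21, Thm. 8.49]. Grothendieck's inequality then turns regularity of $\Psi$ into nuclearity of $c$. The same argument works for $\alpha=1$ on an interval. We recall it in Section 2.

**Selected previous work.** Gartland [9] extended the Hölder isomorphism to compact spaces of finite Nagata dimension. At $\alpha=1$ it breaks down: Kislyakov [13] and Naor and Schechtman [19] showed that the predual of the Lipschitz functions on the square does not embed into $L^1$. Further lower bounds of this kind are given in [3, 10].

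Bourgain [5] asked whether the transportation cost space over the square has finite cotype, that is, whether it fails to contain the spaces $\ell^\infty_N$ uniformly. Andoni, Naor and Neiman [2] discuss this question. They prove that, for $p>1$, the $1/p$-snowflake of every finite metric space embeds almost isometrically into the $p$-Wasserstein space over $\mathbb R^3$. To our knowledge, the case $p=1$ was open in every dimension $n\ge2$. The Arens–Eells space over $\mathbb R^n$ is weakly sequentially complete [7], so it does not contain $c_0$.

A related problem is whether Lipschitz spaces over Euclidean spaces of different dimensions are isomorphic. See [6], and see [1] for the version concerning their preduals.

**Our contributions.** The main result is the following. Here $L(f)$ is the Lipschitz constant of $f$.

**Theorem 1.2.** *Let $n\ge3$. There is a constant $C_n$ such that, for every finite-dimensional normed space $X$, there are linear maps*
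$$E:X\to C_c^\infty((0,1)^n),\qquad R:\operatorname{Lip}([0,1]^n)\to X$$
*with*
$$RE=\mathrm{id}_X,\qquad L(Ex)\le C_n\|x\|,\qquad \|Rf\|\le C_nL(f).$$
*Moreover, $Rf$ depends only on the values of $f$ at finitely many fixed points.*

For $n\ge3$, we deduce that

- there is a kernel with $\Psi\in C^1(\Omega;\ell^2)$ that is not nuclear in $\operatorname{Lip}(\Omega)$ (Theorem 5.1);
- $\operatorname{Lip}(\Omega)$ fails the approximation property and is isomorphic to $\operatorname{Lip}_0(Y)$ for every separable Banach space $Y$ of dimension at least three (Theorem 5.2);
- the dual of $C^1(\Omega)$ has no finite cotype, and every finite metric space embeds almost isometrically into the $1$-Wasserstein space over $\Omega$ (Theorem 5.3).

The proof uses two known ideas. One is the telescoping of energy along geodesics, as in coarse differentiation and Markov convexity [16, 17]. The other is the gluing of copies of a line along sparse sets, as in Laakso's spaces [15]. The new step combines the energy estimate with a stopped martingale and widely separated weights. This lets one Euclidean coordinate simulate an arbitrary nested system of gluings. We then show that two such systems over a line encode any finite graph.

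**Structure of the paper.** Section 2 treats the classical cases. In Section 3 we introduce glued function spaces and prove the main lemma. Section 4 applies the lemma three times to obtain Theorem 1.2. The consequences are derived in Section 5, and Section 6 lists open problems. Appendix A contains a standard reduction to graphs.

**Notation.** All spaces are real. For a metric space $M$ with a base point, $\operatorname{Lip}_0(M)$ consists of the Lipschitz functions that vanish at this point and is normed by $L(f)$. Its predual is the Arens–Eells space $\mathrm{AE}(M)$. The norm of $\operatorname{Lip}(\Omega)$ is $\max\{\|f\|_\infty,L(f)\}$. Connected graphs carry the path metric with unit edge lengths.

We write $X\prec_C Y$ if there are linear maps $E:X\to Y$ and $R:Y\to X$ with $RE=\mathrm{id}_X$ and $\|E\|\|R\|\le C$. This relation is transitive, and the constants multiply.

In Sections 3 and 4, $\mathbb R^n$ carries the $\ell^1$ norm $|\cdot|$, and $\mathbb R^0=\{0\}$. The Lipschitz constant of a function on a product set is then the larger of its two partial Lipschitz constants.

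## 2 Covariance kernels on Hölder spaces

The following consequence of classical results serves as our point of comparison.

**Proposition 2.1.** *Let $c(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Then $c$ is nuclear in $Y$ in each of the following cases.*

1. *$0<\alpha<1$, $Y$ is the little $\alpha$-Hölder space on $\Omega$, and $\|\Psi(x)-\Psi(y)\|=o(|x-y|^\alpha)$ uniformly as $|x-y|\to0$.*
2. *$n=1$, $Y=C^1([0,1])$, and $\Psi$ is of class $C^1$.*

*Proof.* Define $A:\ell^2\to Y$ by $Ah=\langle h,\Psi(\cdot)\rangle$. The relevant difference quotients of $\Psi$ extend continuously to $\Omega^2$, so they form a relatively compact subset of $\ell^2$. Hence $\|A-AP_k\|\to0$, where $P_k$ is the projection onto the first $k$ coordinates.

In both cases, $Y$ is isomorphic to a space of continuous functions on a compact set. Grothendieck's inequality therefore gives
$$\Big\|\sum_{k<i\le l}Ae_i\otimes Ae_i\Big\|_{Y\hat\otimes_\pi Y}\le C_Y\|A(P_l-P_k)\|^2 .$$
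Thus $\sum_iAe_i\otimes Ae_i$ converges in $Y\hat\otimes_\pi Y$, and its value at $(x,y)$ is $c(x,y)$. ∎

In particular, a mean-square $C^1$ field has a covariance that is nuclear in every Hölder norm with $\alpha<1$, in every dimension.

## 3 Lipschitz functions on glued spaces

### 3.1 Schemes

A *word set of length $m\ge1$* is a product of $m$ non-empty finite sets. Its elements are words, and their coordinates are letters.

**Definition 3.1.** A *scheme of dimension $n$ with $q$ words* consists of

- a finite set $Z\subset\mathbb R^n$ containing $0$;
- word sets $W_1,\dots,W_q$ of lengths $m_1,\dots,m_q$;
- *level functions* $\ell_j:Z\to\{0,\dots,m_j\}$ with $\ell_j(0)=0$.

Put $W=W_1\times\dots\times W_q$, which is a single point if $q=0$. The space $\mathcal L$ of the scheme consists of all $f:Z\times W\to\mathbb R$ with $f(0,\cdot)=0$ such that $f(z,\cdot)$ depends only on the first $\ell_j(z)$ letters of the $j$-th word, for $j=1,\dots,q$. Its norm is
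$$\|f\|=\max_{u\in W}L(f(\cdot,u)).$$

We refer to a scheme by its space. One may picture a copy of $Z$ for every $u\in W$, with two copies glued at $z$ when their words agree in all letters visible at $z$. A scheme without words is just $\operatorname{Lip}_0(Z)$.

A scheme of dimension $n+1$ is *layered* if
$$Z=B\times S,\qquad 0\in B\subset\mathbb R^n,\qquad \{0,1\}\subset S\subset[0,1]\cap\mathbb Q,$$
and all level functions vanish on $B\times\{0,1\}$. We call the last coordinate *time* and the elements of $\mathcal A=B\times W$ *strands*. For $g\in\mathcal L$ and $a=(b,u)\in\mathcal A$, let $g_a:[0,1]\to\mathbb R$ be the piecewise affine interpolation of $\tau\mapsto g((b,\tau),u)$.

Given a probability vector $w$ on $\mathcal A$, we measure how far $g$ is from being affine along the strands by
$$J(g)=\sum_{a\in\mathcal A}w_a\int_0^1\big|g_a'(\tau)-\big(g_a(1)-g_a(0)\big)\big|^2\,d\tau .$$
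If $w_a>0$, the Cauchy–Schwarz inequality gives
$$|g_a(\tau)-g_a(\tau')|\le\Big(\frac{|\tau-\tau'|\,J(g)}{w_a}\Big)^{1/2}+|\tau-\tau'|\,|g_a(1)-g_a(0)|.\tag{3.1}$$

### 3.2 The main lemma

We repeat a layered scheme inside itself at $T$ separated scales. An arbitrary Lipschitz function is nearly affine along the strands at most of these scales. A function with small $J$, however, can be reproduced at all $T$ scales on a set of substantial average weight, while the Lipschitz constant stays bounded.

**Lemma 3.2.** *Let $\mathcal L$ be a layered scheme of dimension $n+1$ with $q$ words, and fix $w$. Let $K\subset\mathcal L$ be a $d$-dimensional subspace whose elements vanish at times $0$ and $1$ and satisfy $J(g)\le\kappa\|g\|^2$. Let $T\ge1$ be an integer with $d^2T\kappa\le\frac12$.*

*Then there are a scheme $\mathcal L'$ of dimension $n+1$ with $q$ words and linear maps $E:K\to\mathcal L'$ and $R:\mathcal L'\to\mathcal L$ such that*
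$$\|E\|\le4,\qquad\|R\|\le2,\qquad REg=g\quad(g\in K).$$
*Moreover, for every $f\in\mathcal L'$, the function $Rf$ vanishes at the points $(0,0)$ and $(0,1)$ of $B\times S$, and*
$$J(Rf)\le\frac{2}{T}\|f\|^2.\tag{3.2}$$

*Proof.* **Step 1: the new scheme.** Let $N$ be a large integer with $NS\subset\mathbb Z$. How large it must be depends only on $B$, $S$ and $T$. For $1\le k\le T$, put
$$\delta_k=N^{1-k},\qquad S_k=\{\delta_k(i+\tau):\ i=0,\dots,\delta_k^{-1}-1,\ \tau\in S\}.$$
The intervals $[i\delta_k,(i+1)\delta_k]\subset[0,1]$ are the *$k$-periods*. For $k<T$ we have
$$S_k\subset\delta_{k+1}\mathbb Z\cap[0,1]\subset S_{k+1}.\tag{3.3}$$

Let $B'$ be the set of all sums $\sum_{k=1}^T\delta_kb_k$ with $b_k\in B$. For large $N$, such a sum determines $(b_1,\dots,b_T)$. The new scheme is based on $B'\times S_T$. Its $j$-th word is a concatenation of $T$ words from $W_j$. Its strands are therefore sequences $\mathbf a=(a_1,\dots,a_T)$ with $a_k=(b_k,u_k)\in\mathcal A$.

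The *generation* of a point $(\sum_i\delta_ib_i,s)$ is the least $k\ge1$ such that $s\in S_k$ and $b_i=0$ for all $i>k$. For a point of generation $k$, write $s/\delta_k$ as an integer plus some $\tau\in S$, and define its $j$-th level to be
$$(k-1)m_j+\ell_j(b_k,\tau).\tag{3.4}$$
This is unambiguous, because $\ell_j(b,0)=\ell_j(b,1)=0$. If we only know that $s\in S_k$ and $b_i=0$ for $i>k$, then (3.4) is still an upper bound for the level.

**Step 2: the embedding.** For $g\in K$, extend each $g_a$ to a continuous $1$-periodic function. For $s\notin S_k$, define $\xi_k=\xi_k(\mathbf a,s)\in K^*$ by
$$\xi_k(g)=g_{a_k}'(s/\delta_k).$$
Then $\|\xi_k\|\le1$. Define recursively
$$M_0=0,\qquad\chi_k=\mathbf 1\{\|M_{k-1}\|\le1\},\qquad M_k=M_{k-1}+\chi_k\xi_k .$$
It follows that $\|M_k\|\le2$. The functional $M_k$ depends only on $a_1,\dots,a_k$ and on the component of $[0,1]\setminus S_k$ containing $s$. By (3.3), $\chi_k$ depends only on $a_1,\dots,a_{k-1}$ and on the $k$-period containing $s$. It does not depend on $g$. Thus
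$$(\Phi g)(\mathbf a,s)=\sum_{k=1}^T\chi_k\,\delta_k\,g_{a_k}(s/\delta_k)\tag{3.5}$$
is linear in $g$. The $k$-th term vanishes at the endpoints of all $k$-periods, so (3.5) is continuous in $s$.

We check that $\Phi g\in\mathcal L'$. At a point of generation $k$, the terms with index greater than $k$ vanish by (3.3). The earlier terms and $\chi_k$ involve only the words $u_1,\dots,u_{k-1}$. The remaining factor $g_{a_k}(s/\delta_k)$ involves only the letters of $u_k$ allowed by (3.4). Also, $\Phi g$ vanishes at time $0$.

Next we estimate the norm. The time derivative of (3.5) is $M_T(g)$, which is at most $2\|g\|$ in absolute value. For the other variables, fix the words and $s$, and let $(b_i)$ and $(b_i')$ first differ at the index $k$. The terms of (3.5) with smaller index agree, and so do the two values of $\chi_k$. Since $|g_a|\le\|g\|/2$, the two values of $\Phi g$ differ by at most
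$$\delta_k\|g\|\Big(|b_k-b_k'|+\frac1{N-1}\Big).$$
The distance between the two points is at least
$$\delta_k\Big(|b_k-b_k'|-\frac{\operatorname{diam}B}{N-1}\Big).$$
Hence $\|\Phi\|\le2$ for large $N$.

**Step 3: the probability of stopping.** Choose $a_1,\dots,a_T$ independently with law $w$, and choose $s$ independently and uniformly in $[0,1]$. Condition on $a_1,\dots,a_{k-1}$ and on the $k$-period containing $s$. This determines $M_{k-1}$ and $\chi_k$. Since $g_a(0)=g_a(1)=0$, the variable $\xi_k(g)$ has conditional mean $0$ and conditional second moment $J(g)$. Consequently,
$$\mathbb E\,M_k(g)^2\le TJ(g)\le T\kappa\|g\|^2 .$$
For an Auerbach basis $g^1,\dots,g^d$ of $K$, we have $\|M_k\|\le\sum_i|M_k(g^i)|$. Therefore $\mathbb E\|M_k\|^2\le d^2T\kappa\le\frac12$. Markov's inequality gives
$$\vartheta:=\frac1T\sum_{k=1}^T\mathbb P(\chi_k=1)\ge\frac12 .$$
Put $E=\Phi/\vartheta$, so that $\|E\|\le4$.

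**Step 4: the restriction.** Let $f\in\mathcal L'$. Given $a_1,\dots,a_k$, define
$$h_{a_1,\dots,a_k}(s)=f\Big(\Big(\sum_{i\le k}\delta_ib_i,\ s\Big),(u_1,\dots,u_T)\Big),\qquad s\in S_k.$$
By the upper bound (3.4), this does not depend on $u_{k+1},\dots,u_T$. Extend it piecewise affinely to $[0,1]$.

Now fix $k$, strands $a_1,\dots,a_{k-1}$, and a $k$-period $[s,s+\delta_k]$. Consider the rescaled function
$$y((b,\tau),u)=\delta_k^{-1}\,h_{a_1,\dots,a_{k-1},(b,u)}(s+\delta_k\tau),\qquad (b,\tau)\in B\times S,\ u\in W.$$
For every $u$ it is $\|f\|$-Lipschitz. By (3.4), its dependence on $u$ respects the levels of $\mathcal L$. In particular, its values at $(0,0)$ and $(0,1)$ do not depend on $u$.

Subtract from $y$ the affine function of $\tau$ that takes these two values at $\tau=0$ and $\tau=1$. The result $\bar y$ belongs to $\mathcal L$, vanishes at $(0,0)$ and $(0,1)$, and has norm at most $2\|f\|$. Define $Rf$ as the mean of $\bar y$, where $k$ is uniform in $\{1,\dots,T\}$, the strands $a_1,\dots,a_{k-1}$ are independent with law $w$, and the $k$-period is uniform.

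Suppose that $f=\Phi g$. The terms of (3.5) with index greater than $k$ vanish on $S_k$. Those with smaller index are affine on the chosen period and do not depend on $(b,u)$. Hence $\bar y=\chi_kg$, and so $R\Phi g=\vartheta g$. This proves $REg=g$.

**Step 5: the energy estimate.** Let $\|f\|\le1$. Fix $\mathbf a$, write $h_k=h_{a_1,\dots,a_k}$, and put
$$\Delta_k=\|h_k'-P_kh_k'\|_2^2=\|h_k'\|_2^2-\|P_kh_k'\|_2^2,$$
where $P_k$ is the conditional expectation onto the $k$-periods in $L^2(0,1)$. The functional $J$ is convex and is unchanged by subtracting an affine function of time. Thus
$$J(Rf)\le\frac1T\,\mathbb E\sum_{k=1}^T\Delta_k .\tag{3.6}$$

Let $k\ge2$. On $S_{k-1}$ we have $|h_k-h_{k-1}|\le\delta_k\operatorname{diam}B$. Let $\gamma$ be the smallest gap in $S$. On each component of $[0,1]\setminus S_{k-1}$, the mean of $h_k'$ then differs from the constant $h_{k-1}'$ by at most $2\operatorname{diam}B/(\gamma N)$. Both numbers lie in $[-1,1]$. Up to endpoints, these components are unions of $k$-periods, so Jensen's inequality yields
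$$\|P_kh_k'\|_2^2\ge\|h_{k-1}'\|_2^2-\frac{4\operatorname{diam}B}{\gamma N}.$$
The sum in (3.6) therefore telescopes. For every $\mathbf a$ and large $N$,
$$\sum_{k=1}^T\Delta_k\le\|h_T'\|_2^2+\frac{4T\operatorname{diam}B}{\gamma N}\le2 .$$
This proves (3.2). ∎

## 4 From graphs to the cube

In the next two proofs, constants in $O(\cdot)$ may depend on the given graph or scheme. They do not depend on the small parameter or on the function $f$.

### 4.1 Two words on a line

**Proposition 4.1.** *For every finite connected graph $G$ with at least one edge, there is a scheme $\mathcal L'$ of dimension $1$ with two words such that $\operatorname{Lip}_0(G)\prec_{12}\mathcal L'$.*

*Proof.* Let $D$ be the diameter of $G$ and $v_0$ its base point. Denote the endpoints of an edge $e$ by $e^+$ and $e^-$. The first word has one letter, a vertex $v$. The second has two letters, an edge $e$ followed by a sign $\varsigma\in\{+,-\}$.

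Let $\sigma>0$ be a small rational number with $D\sigma\le\frac14$. We use a layered scheme with $B=\{0\}$ and the five times in the table below. The last column defines an element $g$ of the scheme for each $x\in\operatorname{Lip}_0(G)$.

| time | visible letters | value of $g$ |
|---|---|---|
| $0$ | none | $0$ |
| $\tau_1=\frac12-D\sigma$ | $v$ | $\sigma x(v)$ |
| $\tau_2=\frac12$ | $e,\varsigma$ | $\sigma x(e^\varsigma)$ |
| $\tau_3=\frac12+\sigma$ | $v,e$ | $\sigma x(v)$ if $v\in e$, otherwise $\sigma x(e^+)$ |
| $1$ | none | $0$ |

Every slope of $g$ is at most $\|x\|$ in absolute value. On the strand $(e^+,e,-)$, the slope between $\tau_2$ and $\tau_3$ is $x(e^+)-x(e^-)$. Hence $x\mapsto g$ is an isometry. Let $K$ be its range.

Call a strand $(v,e,\varsigma)$ *incident* if $v=e^\varsigma$, and let $w$ be uniform on the incident strands. On each of them, $g$ is constant on $[\tau_1,\tau_3]$. It follows that $J(g)\le8D^2\sigma^2\|g\|^2$. For small $\sigma$, Lemma 3.2 therefore applies with $T=\lfloor\sigma^{-3/2}\rfloor$. It provides $\mathcal L'$, $E$ and $R$.

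Let $f\in\mathcal L'$ with $\|f\|\le1$, and put $y=Rf$. Then $\|y\|\le2$, $J(y)=O(\sigma^{3/2})$, and $y$ vanishes at times $0$ and $1$. By (3.1), the oscillation of $y$ over $[\tau_1,\tau_3]$ on any incident strand is $O(\sigma^{5/4})$. Listing only the visible letters, we obtain for every edge $e$
$$y(\tau_1;e^+)=y(\tau_3;e^+,e)+O(\sigma^{5/4}),\qquad y(\tau_1;e^-)=y(\tau_2;e,-)+O(\sigma^{5/4}).$$
The two values on the right both lie on the strand $(e^+,e,-)$, at times that are $\sigma$ apart. They therefore differ by at most $2\sigma$. For small $\sigma$, the function
$$\tilde x(v)=\sigma^{-1}\big(y(\tau_1;v)-y(\tau_1;v_0)\big)$$
consequently has Lipschitz constant at most $3$ on $G$.

The map $f\mapsto\tilde x$ is linear, and it is a left inverse of $x\mapsto Eg$. ∎

### 4.2 Trading a word for a dimension

**Proposition 4.2.** *Let $\mathcal L_0$ be a non-zero scheme of dimension $n$ with $q+1$ words. There is a scheme $\mathcal L'$ of dimension $n+1$ with $q$ words such that $\mathcal L_0\prec_{12}\mathcal L'$.*

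*Proof.* Let $Z$ be the underlying set and $D=\operatorname{diam}Z>0$. Write $u$ for the first $q$ words and $z=(z_1,\dots,z_m)$ for the last one. Let $\ell$ be the level function of the last word. Label each of its alphabets by consecutive integers starting at $0$, all smaller than some $A$.

Let $\varepsilon>0$ be a small rational number with $A\varepsilon\le\frac18$. Put
$$\tau_z=\frac12+\sum_{i=1}^mz_i\varepsilon^i\in\Big[\frac12,\frac34\Big],\qquad\sigma=\frac{\varepsilon^m}{4D}.$$
If $z$ and $z'$ first differ in the $i$-th letter, then
$$\tfrac12\varepsilon^i\le|\tau_z-\tau_{z'}|\le2A\varepsilon^i.\tag{4.1}$$

Consider the layered scheme with $q$ words on
$$B=\sigma Z,\qquad S=\{0,1\}\cup\{\tau_z\}_z,$$
in which $(\sigma b,\tau_z)$ has the same first $q$ levels as $b$ has in $\mathcal L_0$. For $x\in\mathcal L_0$, define
$$g((\sigma b,\tau_z),u)=\sigma\,x(b,u,z),$$
and let $g$ vanish at times $0$ and $1$. We have $|g|\le\sigma D\|x\|=\varepsilon^m\|x\|/4$. By (4.1), all time slopes of $g$ are at most $\|x\|$ in absolute value. Thus $x\mapsto g$ is an isometry. Let $K$ be its range.

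For a strand $a=(\sigma b,u)$, choose $w_a$ proportional to $\varepsilon^{\ell(b)}$. Since $\ell(0)=0$, the normalising sum lies between $1$ and the number of strands.

The function $g_a$ can change between two consecutive times in only two situations. Either one of the times is $0$ or $1$, or the corresponding words differ within their first $\ell(b)$ letters. In both situations the gap has length at least $\varepsilon^{\ell(b)}/4$. The number of gaps does not depend on $\varepsilon$. Hence
$$\int_0^1|g_a'|^2=O\big(\sigma^2\varepsilon^{-\ell(b)}\big)\|g\|^2,\qquad J(g)=O(\sigma^2)\|g\|^2.$$
Put $T=\lfloor\varepsilon^{1/2}\sigma^{-2}\rfloor$, which tends to infinity as $\varepsilon\to0$. The dimension of $K$ is fixed, so Lemma 3.2 applies for small $\varepsilon$. It provides $\mathcal L'$, $E$ and $R$.

Let $f\in\mathcal L'$ with $\|f\|\le1$, and put $y=Rf$. Then $J(y)=O(\sigma^2\varepsilon^{-1/2})$. Since $y$ has norm at most $2$ and vanishes at $(0,0)$ and $(0,1)$, we also have $|y_a(0)|,|y_a(1)|\le2\sigma D$.

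Let $z^b$ be the word obtained from $z$ by replacing every letter after the $\ell(b)$-th by $0$. Then $|\tau_z-\tau_{z^b}|\le2A\varepsilon^{\ell(b)+1}$. For $a=(\sigma b,u)$, inequality (3.1) gives
$$|y_a(\tau_z)-y_a(\tau_{z^b})|
=O\Big(\big(\varepsilon^{\ell(b)+1}\cdot\sigma^2\varepsilon^{-1/2}\cdot\varepsilon^{-\ell(b)}\big)^{1/2}+\varepsilon\sigma\Big)
=O(\sigma\varepsilon^{1/4}).\tag{4.2}$$

With $\mathbf 0$ denoting the zero word, define
$$\tilde x(b,u,z)=\sigma^{-1}\Big(y\big((\sigma b,\tau_{z^b}),u\big)-y\big((0,\tau_{\mathbf 0}),u\big)\Big).$$
The subtracted term does not depend on $u$. Thus $\tilde x$ respects all $q+1$ level functions and vanishes at $b=0$, so $\tilde x\in\mathcal L_0$.

Fix $u$ and $z$. By (4.2), the function $\tilde x(\cdot,u,z)$ agrees, up to an additive constant and a uniform error $O(\varepsilon^{1/4})$, with the $2$-Lipschitz function $b\mapsto\sigma^{-1}y((\sigma b,\tau_z),u)$. As $Z$ is a fixed finite set, $\|\tilde x\|\le3$ for small $\varepsilon$.

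Finally, $f\mapsto\tilde x$ is linear, and it is a left inverse of $x\mapsto Eg$. ∎

### 4.3 Proof of Theorem 1.2

We may assume that $X\ne\{0\}$. Lemma A.1 gives a finite connected graph $G$ with $X\prec_4\operatorname{Lip}_0(G)$. Apply Proposition 4.1 once and Proposition 4.2 twice. The dimension and the number of words change as
$$(1,2)\longrightarrow(2,1)\longrightarrow(3,0).$$
We obtain a finite set $Z\subset\mathbb R^3$ with
$$X\prec_{4\cdot12^3}\operatorname{Lip}_0(Z).$$
Let $E_0$ and $R_0$ be the corresponding maps, normalised so that $\|E_0\|=1$. After rescaling and translating, we may regard $Z$ as a subset of $[\frac13,\frac23]^n$ with base point $z_0$. Put $Rf=R_0(f|_Z-f(z_0))$.

Whitney's extension operator [20, Ch. VI, §2] extends functions from $Z$ to $\mathbb R^n$ linearly, and it increases Lipschitz constants by a factor that depends only on $n$. Apply it to $E_0x$. Then multiply by a fixed function in $C_c^\infty((0,1)^n)$ that equals $1$ on $[\frac13,\frac23]^n$. The extension vanishes at $z_0$, so this multiplication also costs a factor that depends only on $n$.

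Now mollify. This gives a linear map $E_1:X\to C_c^\infty((0,1)^n)$ without increasing the Lipschitz constant. Since $X$ is finite-dimensional and $Z$ is finite, $RE_1\to\mathrm{id}_X$ as the radius of the mollifier tends to zero. For a small radius, $E=E_1(RE_1)^{-1}$ has the required properties. Passing to the Euclidean norm changes only $C_n$. ∎

## 5 Consequences

Throughout this section, $n\ge3$, and $\Omega$ carries the Euclidean metric and the base point $0$.

Fix disjoint closed cubes $Q_j\subset(0,1)^n$ that converge to $0$. Let $X_1,X_2,\dots$ be finite-dimensional normed spaces. A rescaling of Theorem 1.2 gives maps $E_j$ and $R_j$ for $X_j$, with the same constant $C_n$, such that $E_jx$ is supported inside $Q_j$ and $R_jf$ depends only on $f|_{Q_j}$.

For a bounded sequence $x_j\in X_j$, the function $\sum_jE_jx_j$ is continuous at $0$ and smooth on the convex set $\Omega\setminus\{0\}$. Consequently,
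$$L\Big(\sum_jE_jx_j\Big)\le C_n\sup_j\|x_j\|,\qquad R_i\Big(\sum_jE_jx_j\Big)=x_i.\tag{5.1}$$

### 5.1 Differentiable fields with non-nuclear covariance

**Theorem 5.1.** *Let $n\ge3$. There is a map $\Psi\in C^1(\Omega;\ell^2)$ such that the kernel $c(x,y)=\langle\Psi(x),\Psi(y)\rangle$ is not nuclear in $\operatorname{Lip}(\Omega)$. Moreover, there is no centred random field $\theta$, Gaussian or not, with $\mathbb E\,L(\theta)^2<\infty$ whose covariance dominates $c$ in the positive semidefinite order.*

*Proof.* Take $X_j=\ell^2_j$, with standard basis $e_1,\dots,e_j$, and put
$$\Psi(x)=\big(j^{-1/4}(E_je_i)(x)\big)_{j\ge1,\ 1\le i\le j}.$$
On $Q_j$, the pairing of $\Psi$ with a unit vector has the form $j^{-1/4}E_jv$ with $\|v\|\le1$. Thus $\|D\Psi\|\le C_nj^{-1/4}$ on $Q_j$, and $\Psi=0$ outside the cubes. The map $\Psi$ is continuous on $\Omega$ and smooth away from $0$, and its derivative tends to zero at $0$. So $\Psi$ is of class $C^1$.

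The coordinates of $R_j$ are finitely supported measures $\mu_{j,1},\dots,\mu_{j,j}$. Since $R_jE_j=\mathrm{id}$,
$$\sum_{i=1}^j\iint c\;d\mu_{j,i}\,d\mu_{j,i}=j\cdot j^{-1/2}=j^{1/2}.\tag{5.2}$$
If $c=\sum_kf_k\otimes g_k$ were nuclear, the left-hand side would equal $\sum_k\langle R_jf_k,R_jg_k\rangle$. This is at most $C_n^2\sum_kL(f_k)L(g_k)$, independently of $j$, which contradicts (5.2).

If the covariance of $\theta$ dominates $c$, then (5.2) gives $j^{1/2}\le\mathbb E\|R_j\theta\|^2\le C_n^2\,\mathbb E\,L(\theta)^2$ for all $j$. ∎

By Proposition 2.1, the same kernel is nuclear in every Hölder norm with exponent $\alpha<1$.

### 5.2 The isomorphism class of the sample space

Let $(G_j)$ be a sequence of finite-dimensional normed spaces that is dense, in the Banach–Mazur distance, in each dimension. We list every space infinitely often and put
$$\mathcal J=\Big(\bigoplus_jG_j\Big)_{\ell^\infty}.$$
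Johnson [12] proved that the dual of every separable Banach space is isomorphic to a complemented subspace of $\mathcal J$.

**Theorem 5.2.** *Let $M$ be a separable metric space that contains a bi-Lipschitz copy of $[0,1]^3$. Then $\operatorname{Lip}_0(M)$ is isomorphic to $\mathcal J$. In particular, the spaces*
$$\operatorname{Lip}([0,1]^n)\quad(n\ge3),\qquad\operatorname{Lip}_0(Y)\quad(Y\text{ a separable Banach space},\ \dim Y\ge3)$$
*are all isomorphic. They fail the approximation property and contain a complemented copy of every separable reflexive space.*

*Proof.* By (5.1) with $X_j=G_j$, the space $\mathcal J$ is complemented in $\operatorname{Lip}_0([0,1]^3)$.

The inverse of the bi-Lipschitz embedding extends, coordinate by coordinate, to a Lipschitz map $M\to[0,1]^3$ by McShane's theorem. Composition with this map and with the embedding shows that $\operatorname{Lip}_0([0,1]^3)$ is complemented in $U=\operatorname{Lip}_0(M)$. Conversely, $U$ is the dual of the separable space $\mathrm{AE}(M)$, so it is complemented in $\mathcal J$.

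We now use Pełczyński's decomposition method, together with $\mathcal J\cong\ell^\infty(\mathcal J)$. Write $U\cong\mathcal J\oplus U_1$ and $\mathcal J\cong U\oplus U_2$. Then
$$U\cong\mathcal J\oplus\mathcal J\oplus U_1\cong\mathcal J\oplus U,\qquad
\mathcal J\cong\ell^\infty(U)\oplus\ell^\infty(U_2)\cong U\oplus\mathcal J .$$
Hence $U\cong\mathcal J$. Also, $\operatorname{Lip}([0,1]^n)\cong\mathbb R\oplus\mathcal J\cong\mathcal J$.

A separable reflexive space is the dual of a separable space, so it is complemented in $\mathcal J$. One such space fails the approximation property [8], and this property passes to complemented subspaces. ∎

Thus the approximation hypothesis of [14], which holds for the Hölder spaces considered there, fails at $\alpha=1$ when $n\ge3$.

### 5.3 Cotype and optimal transport

**Theorem 5.3.** *Let $n\ge3$. Neither $\mathrm{AE}(\Omega)$ nor $C^1(\Omega)^*$ has finite cotype. For every finite metric space $(M,\rho)$ and every $\varepsilon>0$, there are finitely supported probability measures $(\nu_p)_{p\in M}$ on $\Omega$ and a number $t>0$ such that*
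$$t\,\rho(p,p')\le W_1(\nu_p,\nu_{p'})\le(1+\varepsilon)\,t\,\rho(p,p'),\qquad p,p'\in M.$$

*Proof.* Apply Theorem 1.2 to $X=\ell^1_N$. The adjoint $R^*$ maps $\ell^\infty_N$ into the space $\mathcal M_0$ of finitely supported measures with total mass zero. Testing against the smooth functions $Ex$ gives
$$C_n^{-1}\|\xi\|_\infty\le\|R^*\xi\|_{\mathrm{AE}}\le C_n\|\xi\|_\infty,$$
and analogous bounds in $C^1(\Omega)^*$. Both spaces therefore contain the spaces $\ell^\infty_N$ uniformly, which excludes finite cotype.

A normed space that contains all $\ell^\infty_N$ with bounded distortion contains them with distortion $1+\varepsilon$; see [18]. We apply this to $\mathcal M_0$ with the Arens–Eells norm. Since $M$ embeds isometrically into some $\ell^\infty_N$, there are $\mu_p\in\mathcal M_0$ with
$$\rho(p,p')\le\|\mu_p-\mu_{p'}\|_{\mathrm{AE}}\le(1+\varepsilon)\rho(p,p').$$
Let $\nu$ be the uniform probability measure on a finite set containing all their supports. For small $t$, the measures $\nu_p=\nu+t\mu_p$ are probability measures. Kantorovich–Rubinstein duality gives $W_1(\nu_p,\nu_{p'})=t\|\mu_p-\mu_{p'}\|_{\mathrm{AE}}$. ∎

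## 6 Outlook

**The square.** Our construction uses one coordinate for the line in Proposition 4.1 and one for each of its two words. It does not decide the case $n=2$, which is Bourgain's original question. We also do not know whether every mean-square $C^1$ field on the square has a covariance that is nuclear in the Lipschitz norm.

**Preduals.** The isomorphisms in Theorem 5.2 need not be weak-* continuous. We do not know whether the spaces $\mathrm{AE}([0,1]^n)$, $n\ge3$, are mutually isomorphic. The same question arises for the spaces $C^1([0,1]^n)$.

**Rates.** The finite sets constructed above are very large compared with the encoded graph. It would be useful to know how fast the cotype constants of the transportation cost space over $\{1,\dots,N\}^3$ grow with $N$.

## Appendix A. Reduction to graphs

The first half of the following proof is a discrete form of the averaging argument of Godefroy and Kalton [11].

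**Lemma A.1.** *For every non-zero finite-dimensional normed space $X$, there is a finite connected graph $G$ with $X\prec_4\operatorname{Lip}_0(G)$.*

*Proof.* Let $e_1,\dots,e_d$ be a basis of $X^*$, and consider the grid
$$M=\Big\{\sum_ik_ie_i:\ k_i\in\{0,\dots,N\}\Big\}\subset X^*.$$
Restricting $x\in X=X^{**}$ to $M$ defines a contraction $E:X\to\operatorname{Lip}_0(M)$. Define $Rf\in X$ by letting $\langle Rf,e_i\rangle$ be the mean of $f(p+e_i)-f(p)$ over all $p$ with $p,p+e_i\in M$. Then $RE=\mathrm{id}$.

Fix an integer combination $v$ of the $e_i$, and telescope along a lattice path from $0$ to $v$. All the resulting means are taken over boxes that omit a fraction $O(1/N)$ of $M$. Hence $\langle Rf,v\rangle$ differs by $O(L(f)/N)$ from the mean of $f(p+v)-f(p)$, and so
$$|\langle Rf,v\rangle|\le\big(\|v\|+O(1/N)\big)L(f).$$
Apply this to finitely many $v$ whose normalisations form a $\frac14$-net in the unit sphere of $X^*$. For large $N$ we obtain $\|R\|\le2$. Thus $X\prec_2\operatorname{Lip}_0(M)$.

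Rescale the metric $\rho$ of $M$ so that all non-zero distances are at least $1$. Form $G$ by joining each pair of distinct points $p,p'\in M$ by its own path with $\lceil\rho(p,p')\rceil$ edges. Linear interpolation along these paths is a contraction $\operatorname{Lip}_0(M)\to\operatorname{Lip}_0(G)$. Restriction to $M$ is a left inverse of norm at most $2$. Therefore $\operatorname{Lip}_0(M)\prec_2\operatorname{Lip}_0(G)$. ∎
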